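# Under Gaussian neural noise, the energy–information trade-off selects finite-dimensional codes

Claude

*Autonomous unpublished manuscript*

## Abstract

The covariance eigenspectrum of visual cortical responses is close to the power law $n^{-1-2/D}$, where $D$ is the stimulus dimension. Tatsukawa and Teramae found, in a small-noise approximation, that this exponent best balances Fisher information against energy within a one-parameter family of codes. We prove that this optimality cannot be extended to all codes, for this or any other exponent. We keep their model: a uniform periodic stimulus, Gaussian input and neural noise of fixed strength, and a quadratic energy cost with price $\gamma>0$. We treat the information exactly and allow arbitrary tuning curves and infinitely many neurons. An optimal code then exists, and every optimal code has finitely many principal components and tuning curves of bounded variation. Any code falls short of the optimum by at least $\gamma/2$ times its variance beyond a fixed rank. As $\gamma\to0$, the optimal dimension is $O(\gamma^{-1/2})$ for $D=1$ and $O((\gamma^{-1}\log\gamma^{-1})^{D/2})$ in general. These results extend to Shannon information and to a class of smooth decoding tasks. Within that class, a discrimination task chosen for each $\gamma$ shows that the first bound is sharp and the second is sharp up to the logarithm. For Fisher information itself, our lower bound on the dimension is only of order $\log\gamma^{-1}$.

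## I. Introduction

How many dimensions should a neural population use to represent a stimulus? Recordings in mouse visual cortex suggest that it uses very many. The variance $\lambda_n$ of the $n$th principal component decays as a power of $n$, with an exponent near $\alpha_c=1+2/D$, the slowest decay that a differentiable code permits [1].

Tatsukawa and Teramae proposed an energetic explanation [2]. They considered Fourier tuning curves with $\lambda_n\propto n^{-\alpha}$, subject to noise in both the input and the neurons. After linearizing the response in the input noise, they found that the Fisher information is constant for $\alpha\le\alpha_c$ and decreases for larger $\alpha$. Energy decreases with $\alpha$ wherever it is finite, so a small energy cost selects $\alpha_c$. The power law is an assumption of this argument. It remains to ask whether the trade-off would produce a power law if the code were unrestricted.

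Earlier theories do not settle this question. For linear codes of Gaussian signals, the optimum discards weak modes [3, 4], but a nonlinear code can generate infinitely many modes from one scalar input. For nonlinear codes with a prescribed number of output dimensions, existence results and optimality conditions are known [5, 6]. With unlimited dimensions, Burnashev determined the exponential rate at which the best mean-square error for a scalar decays with energy [7]. That rate does not determine whether an optimal code exists or has finite dimension. Recent work optimizes over unrestricted populations for objectives that are convex in the representational similarity [8], a property we do not assume. We know of no earlier bound on the dimension of an optimal nonlinear code in the model of [2].

Here we solve this structural problem without a small-noise approximation. For fixed noise strengths and any positive price of energy, we prove the following.

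(i) The marginal values of all principal components of a bounded code have a finite sum. Consequently, the critical code of [2] is beaten by each of its sufficiently long truncations.

(ii) Optimal codes exist and are finite-dimensional, and the shortfall of any code is bounded below by the tail of its spectrum.

(iii) Optimal tuning curves have bounded variation. As $\gamma\to0$, the optimal dimension is at most of order $\gamma^{-D/2}$, up to a logarithmic factor when $D\ge2$.

(iv) The exponent $D/2$ cannot be lowered over the class of smooth tasks to which our proofs apply.

All proofs are given in the Supplemental Material.

## II. Results

### A. Population coding with arbitrary tuning curves

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^D$. Integrals, norms and inner products on $\mathbb T$ refer to the uniform probability measure. The stimulus $\theta$ is uniform, and the neurons receive $x=\theta+\eta$. The input noise $\eta$ has independent Gaussian components of positive variance, so its density $q$ on $\mathbb T$ is smooth and positive.

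A *code* is any measurable map $f:\mathbb T\to\ell^2$ of finite energy. The response and the energy are

$$r=f(x)+\xi,\qquad E(f)=\int|f(x)|^2dx,$$

where the $\xi_i$ are independent standard Gaussians. Neural noise of strength $\sigma_0$ is reduced to this case by replacing $f$ with $f/\sigma_0$ and $\gamma$ with $\gamma\sigma_0^2$. For the one-dimensional code of [2], $E$ equals the cost $\zeta(\alpha)$ used there.

We write $\lambda_1\ge\lambda_2\ge\cdots$ for the covariance eigenvalues of $f(x)$, and $\dim f$ for the number that are nonzero. The performance measure is

$$J(f)=V(f)-\gamma E(f),\qquad J^*=\sup_fJ(f),\tag{1}$$

and $f$ is *optimal* if $J(f)=J^*$. In our main case, $V(f)$ is the trace of the exact Fisher information matrix of $r$ about $\theta$, averaged over $\theta$.

The proofs apply to a wider class of $V$, which we now define. A decoder knows a context $\omega$, drawn from a probability measure $m$. In that context, $x$ has probability density $w(x,\omega)\le W$, and the decoder estimates a target $s(x,\omega)$. Both functions are measurable, and continuous in $x$. The target lies in a compact convex Euclidean set $\mathcal K$ of diameter at most one. Errors are measured by

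$$b(s,a)=\phi(s)-\phi(a)-\nabla\phi(a)\cdot(s-a),$$

where $\phi$ is $C^2$ and the eigenvalues of $\frac12\nabla^2\phi$ on $\mathcal K$ lie in $[c/\kappa,c]$, with $c>0$ and $\kappa\ge1$. Squared error has $\kappa=1$. An estimate $a(\omega)\in\mathcal K$ incurs the loss

$$\ell(x,a)=\int w(x,\omega)\,b(s(x,\omega),a(\omega))\,dm.$$

From now on we suppress the argument $\omega$. We call this a *smooth task* if, for some $L>0$:

**(A)** For every measurable $a$, the function $\ell(\cdot,a)$ is $C^2$ and its Hessian has norm at most $L$.

**(B)** For all $x,y\in\mathbb T$, we have $c\int e(x,y)^2dm\le L|x-y|^2$, where

$$e(x,y)=\sqrt{w(y)}\,|s(x)-s(y)|+2\big|\sqrt{w(x)}-\sqrt{w(y)}\big|.$$

Put $B=cW^2$, so that $0\le\ell\le B$. Let $Q$ be the law of $\xi$, and let $\mathcal L_v(r)=e^{v\cdot r-|v|^2/2}$ be the density of $v+\xi$ with respect to $Q$. The likelihood, the posterior mean and the information are

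$$p=\int w\,\mathcal L_{f(x)}dx,\qquad u=\frac1p\int ws\,\mathcal L_{f(x)}dx,\qquad V(f)=\iint p\,\phi(u)\,dm\,dQ.\tag{2}$$

Both standard measures of information have this form, with $\omega=\theta$ uniform.

- **Fisher information.** Take $w=q(x-\theta)$, $s=-\nabla\log q(x-\theta)/S$ and $\phi(u)=S^2|u|^2$, where $S=2\max|\nabla\log q|$. Then $Su=\nabla_\theta\log p$ is the score.
- **Shannon information** $I(\theta;r)$. Take $w=1$, $s=q(x-\theta)/S$ and $\phi(u)=Su\log(Su)$, where $S=\max q$ and $\mathcal K=[\min q/S,1]$. Then $Su=p(r|\theta)/p(r)$.

In both cases (A) and (B) hold because $q$ is smooth and positive. The constants depend only on $D$ and the input noise.

### B. A fluctuation–response relation and the value of a principal component

For $g\in L^2(\mathbb T)$, let

$$d_g=\frac1p\int w\,(s-u)\,g\,\mathcal L_{f(x)}dx$$

be the posterior covariance of $s$ and $g$. Differentiating (2) gives $\partial u/\partial r_i=d_{f_i}$. The response of the decoder to a neuron therefore equals a posterior fluctuation, at any noise strength. This is a form of the Hatsell–Nolte identity [9]. It leads to the positive semidefinite operator $G$ defined by

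$$\langle g,Gg'\rangle=\frac12\iint p\;d_g^\top\nabla^2\phi(u)\,d_{g'}\,dm\,dQ.\tag{3}$$

A posterior covariance plays a similar role in the gradient of mutual information for linear channels [10].

**Lemma 1.** *Consider a smooth task and a code with finitely many neurons and $|f|^2\le P$. If $f_i$ is replaced by $f_i+tg$, with $g$ bounded, then*

$$\frac{dV}{dt}\Big|_{t=0}=2\langle g,Gf_i\rangle.\tag{4}$$

*Moreover, for every orthonormal family $(e_n)$ and every $g\in L^2$,*

$$\sum_n\langle e_n,Ge_n\rangle\le Be^{4P},\qquad\|Gg\|_\infty\le Be^{4P}\|g\|_2.\tag{5}$$

By (4), $\langle e_n,Ge_n\rangle$ is the information gained per unit of energy added to a component with tuning curve $e_n$. In the linearized formula of [2], this value grows like $n^{2/D}$. Equation (5) shows that the exact values have a bounded sum, however many neurons there are.

It follows that, for any mean-zero code with $|f|^2\le P$, the truncation $f_{\le N}$ to the first $N$ principal components satisfies

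$$J(f_{\le N})-J(f)\ge\gamma\sum_{n>N}\lambda_n-Be^{4P}\lambda_{N+1}\tag{6}$$

(Supplemental Sec. II). For a power law with $\alpha>1$, the sum is of order $N\lambda_{N+1}$, so the right side is positive for all large $N$. This applies to the critical Fourier code at every $\gamma>0$.

### C. The trade-off makes optimal codes finite-dimensional

Only finitely many components can have a marginal value above a fixed fraction of $\gamma$. Switching off the others gives a lower bound on the shortfall of every code, bounded or not.

**Theorem 1.** *Fix a smooth task and $\gamma>0$, and put $N_0=(2B/\gamma)e^{8B/\gamma}$. Every code satisfies*

$$J^*-J(f)\ge\frac\gamma2\sum_{n>N_0}\lambda_n(f).\tag{7}$$

*The supremum $J^*$ is attained, and every optimal code has $\dim f\le N_0$.*

Thus no choice of tuning curves, gain or exponent makes an untruncated power law optimal. The mechanism resembles the rank bounds in semidefinite embedding, where the optimal coordinates lie in an extreme eigenspace of a dual operator [11]. The proof is in Supplemental Sec. III.

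### D. Dimension and regularity of the optimal code

The number $N_0$ is far larger than the true dimension. To improve it, we use a second variation, in which inputs borrow the response patterns of nearby inputs. The cost of this change is quadratic in the distance between the inputs. The change also alters how often each pattern occurs, and the decoder gains by adapting to the new frequencies. That gain is bounded below by the same operator $G$. A code with too much fine structure can therefore be improved.

**Theorem 2.** *Let $f$ be optimal for a smooth task at price $\gamma>0$, and put $\Lambda=\log(2+(B+L)/\gamma)$. There is a constant $C_D$, depending only on $D$, such that*

$$\dim f\le C_D\left(1+\frac{\kappa^2L\Lambda}{\gamma}\right)^{D/2}.\tag{8}$$

*For $D=1$,*

$$\dim f\le\left\lceil30\pi\kappa\sqrt{L/\gamma}\,\right\rceil.\tag{9}$$

*For every $D$, each linear combination $g$ of the tuning curves satisfies*

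$$\|g(\cdot+h)-g\|_1\le10\kappa\sqrt{L/\gamma}\;|h|\,\|g\|_2\qquad(h\in\mathbb R^D).\tag{10}$$

Equation (10) says that the tuning curves have bounded variation. They are therefore approximately differentiable almost everywhere [12]. For $D=1$, an optimal code agrees almost everywhere with a curve of finite length, so it cannot be fractal. Jumps are not excluded. The proof is in Supplemental Sec. IV.

### E. A discrimination task that attains the bound

To test the exponent $D/2$, we divide the inputs into small categories and ask the decoder to discriminate between two of them, chosen at random.

**Theorem 3.** *(a) For each $D$ and every sufficiently small $\gamma$, there is a smooth task with $\kappa=1$, $L\le C_D$ and $B\le C_D\gamma^{-D}$ for which every optimal code has*

$$\dim f\ge c_D\,\gamma^{-D/2}.$$

*Here $c_D>0$ and $C_D$ depend only on $D$.*

*(b) For Fisher information and sufficiently small $\gamma$, every optimal code has $\dim f\ge c_q\log(1/\gamma)$, where $c_q>0$ depends only on $D$ and the input noise.*

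Over the class of smooth tasks, (9) thus has the correct order, and (8) has the correct order up to its logarithm. The proof is in Supplemental Sec. V.

## III. Discussion

We have determined how far the optimality of the critical power law extends within its own model. The result of [2] selects an exponent in a prescribed family under a linear approximation. When the information is exact and the code is free, the same objective selects a spectrum that ends. The two conclusions differ because, at fixed input noise, the linearization fails at high frequencies. Those frequencies produce the divergence at $\alpha_c$.

The trade-off does support part of the smoothness proposal of Stringer et al. [1]. We imposed no regularity on the code, yet every optimum has bounded variation.

Our theorems do not exclude a power law over a finite range of ranks followed by a cutoff, so they do not conflict with recordings from finite populations. They also rely on independent Gaussian neural noise of fixed strength, a quadratic cost and an ideal decoder. An optimality argument for an infinite power-law tail must change at least one ingredient of the model.

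Two quantitative questions remain open. We do not know whether the logarithm in (8) is needed for $D\ge2$. For Fisher information itself, the dimension lies between orders $\log\gamma^{-1}$ and $\gamma^{-D/2+o(1)}$, and we have not closed this gap. The matching example in Theorem 3(a) uses a different task, which depends on $\gamma$.

---

# Supplemental Material

## I. Representation of the performance as a decoding loss

Equation (2) says that $V(f)=\mathbb E\,\phi(\mathbb E[s\,|\,\omega,r])$. Hence $V$ is unchanged by translations and linear isometries of the code. By bounded martingale convergence, $V(f_1,\dots,f_N)\to V(f)$ as $N\to\infty$.

A *decoder* is a measurable function $a(\omega,r)\in\mathcal K$. Define

$$U_a(x,v)=\mathbb E\,\ell\big(x,a(\cdot,v+\xi)\big)+\gamma|v|^2,\qquad V_\infty=\iint w\,\phi(s)\,dx\,dm.$$

Expanding $b$ and using (2) gives the standard identity [13]

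$$\int U_a(x,f(x))\,dx=V_\infty-J(f)+\iint p\,b(u,a)\,dm\,dQ.\tag{S1}$$

The last term is nonnegative and vanishes for $a=u$. In particular, $J^*\le V_\infty<\infty$.

For a decoder of $n<\infty$ neurons, $U_a$ is continuous and tends to infinity with $|v|$. Thus $U_a(x,\cdot)$ has a minimizer that can be chosen measurably in $x$. This minimizer is a code, because

$$\gamma|v|^2\le U_a(x,v)\le U_a(x,0)\le\sup\ell\le B\tag{S2}$$

at any minimizing $v$. Applying (S1) to this code, we obtain

$$\int U_a\,d\nu\ge\int\min_vU_a(x,v)\,dx\ge V_\infty-J^*\tag{S3}$$

for every probability measure $\nu$ on $\mathbb T\times\mathbb R^n$ with uniform first marginal. As in [5, 6], randomizing the code gives no advantage.

## II. Derivation of the bound on the marginal values

**Proof of Lemma 1.** The derivative of $\mathcal L_{f(x)}$ under the stated variation is $g(x)(r_i-f_i(x))\mathcal L_{f(x)}$. Therefore

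$$\frac{dV}{dt}\Big|_{t=0}=\iiint w\,g\,(r_i-f_i(x))\,\mathcal L_{f(x)}\big[\phi(u)+\nabla\phi(u)\cdot(s-u)\big]dx\,dm\,dQ.$$

The bracket is bounded, as are $f$ and $g$, which justifies differentiation under the integral. The derivative of the bracket in $r_i$ is $(s-u)^\top\nabla^2\phi(u)\,d_{f_i}$, which is also bounded. Gaussian integration by parts gives (4).

The operator $G$ has the Gram kernel

$$G(x,y)=\frac12\iint\frac{w(x)w(y)\mathcal L_{f(x)}\mathcal L_{f(y)}}{p}\,(s(x)-u)^\top\nabla^2\phi(u)\,(s(y)-u)\,dm\,dQ.$$

Jensen's inequality gives $1/p\le\int w(y)\mathcal L_{f(y)}^{-1}dy$. A Gaussian integral gives $\int\mathcal L_v^2\mathcal L_{v'}^{-1}dQ=e^{|v-v'|^2}$. Together they imply

$$G(x,x)\le cW^2e^{4P}=Be^{4P}.$$

Bessel's inequality gives $\sum_n\langle e_n,Ge_n\rangle\le\int G(x,x)dx$. The Cauchy–Schwarz inequality gives $|G(x,y)|\le Be^{4P}$. These two bounds prove (5). ∎

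**Proof of (6).** Rotate the code so that $f_n=\sqrt{\lambda_n}\,e_n$, with the $e_n$ orthonormal. Keep the first $N'$ coordinates and multiply those with $N<n\le N'$ by $t\in[0,1]$. The resulting code has squared norm at most $P$. If $G_t$ is its operator, Lemma 1 gives

$$\frac{dV}{dt}=2t\sum_{N<n\le N'}\lambda_n\langle e_n,G_te_n\rangle\le2t\,\lambda_{N+1}Be^{4P}.$$

Integrating in $t$ and letting $N'\to\infty$ gives $V(f)-V(f_{\le N})\le Be^{4P}\lambda_{N+1}$. The energy saved is $\sum_{n>N}\lambda_n$. ∎

## III. Proof of the finite dimensionality and existence of optimal codes

### A. Pruning an arbitrary code

Subtracting the mean preserves $V$ and the spectrum, and it lowers $E$ unless the mean is zero. We may therefore assume that $f$ has mean zero. Write $J_{1/2}=V-\frac\gamma2E$.

First set the code to zero on $A=\{x:|f(x)|^2>2B/\gamma\}$, and call the result $f'$. Using the old decoder in (S1) gives

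$$V(f)-V(f')\le B|A|\le\frac\gamma2\int_A|f|^2dx.$$

Thus $J_{1/2}(f')\ge J_{1/2}(f)$.

The second-moment operator of $f'$ is dominated by that of $f$, so its eigenvalues satisfy $\lambda_n'\le\lambda_n$. Rotate $f'$ so that its nonzero coordinates are $\sqrt{\lambda_n'}\,e_n$, with the $e_n$ orthonormal. These $e_n$ are bounded.

Fix $N$ and maximize $J_{1/2}$ over the compact family

$$(t_1e_1,\dots,t_Ne_N),\qquad0\le t_n\le\sqrt{\lambda_n'}.$$

Every member has squared norm at most $2B/\gamma$. At a maximizer $\tilde f_N$, the derivative in each nonzero $t_n$ is nonnegative. By (4), this means $\langle e_n,Ge_n\rangle\ge\gamma/2$. By (5), at most $N_0$ of the $t_n$ are nonzero. Hence $E(\tilde f_N)\le\sum_{n\le N_0}\lambda_n$, and

$$J(\tilde f_N)\ge J_{1/2}(f_1',\dots,f_N')-\frac\gamma2\sum_{n\le N_0}\lambda_n.$$

Letting $N\to\infty$, we obtain

$$\liminf_NJ(\tilde f_N)\ge J_{1/2}(f)-\frac\gamma2\sum_{n\le N_0}\lambda_n=J(f)+\frac\gamma2\sum_{n>N_0}\lambda_n.$$

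This proves (7), and hence the dimension bound in Theorem 1.

### B. Existence

The pruning argument supplies a maximizing sequence $f^{(j)}$ with $\lfloor N_0\rfloor$ neurons and $|f^{(j)}|^2\le2B/\gamma$. Along a subsequence, the laws of $(x,f^{(j)}(x))$ converge weakly to a measure $\nu$ with uniform first marginal.

Define $p=\int w\mathcal L_v\,d\nu$ and $pu=\int ws\mathcal L_v\,d\nu$. By continuity in $(x,v)$, the corresponding quantities for $f^{(j)}$ converge to these for every $(\omega,r)$. Their likelihoods are bounded by the $Q$-integrable function $e^{\sqrt{2B/\gamma}\,|r|}$. The information therefore converges, as does the energy.

The calculation in (S1), applied to $\nu$, now gives $\int U_u\,d\nu=V_\infty-J^*$. By (S1) and (S3), a measurable minimizer of $U_u(x,\cdot)$ is an optimal code. This completes the proof of Theorem 1. ∎

## IV. Derivation of the bounds on dimension and variation

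Let $f$ be optimal, with $n=\dim f\ge1$. It has mean zero, so after an isometry it takes values in $\mathbb R^n$. Its coordinates span an $n$-dimensional space $F\subset L^2(\mathbb T)$.

Write $U=U_u$ and $U^*(x)=\min_vU(x,v)$. By (S1) and (S3), $U(x,f(x))=U^*(x)$ almost everywhere. We change $f$ on a null set so that this holds everywhere.

By (A), each $U(\cdot,v)$ has Hessian norm at most $L$. Each partial derivative of a periodic function vanishes somewhere on every corresponding coordinate circle. Hence the first partial derivatives of $\ell$ and $U$ in $x$ are bounded by $\pi L$. In particular, $\ell(\cdot,a)$ and $U^*$ are Lipschitz with constant $\pi\sqrt DL$.

### A. The peak energy is logarithmic

Fix $x_0$, and let $A$ be the ball about $x_0$ of radius $\min\{1,\gamma/(\pi\sqrt DL)\}$. The estimate $a_0=s(x_0,\cdot)$ has $\ell(x_0,a_0)=0$. On $A$ we therefore have $\ell(x,a_0)\le\gamma$ and $U^*(x)\ge U^*(x_0)-\gamma$.

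Add one neuron. Use the response $(0,v_0)$ on $A$ and $(f(x),0)$ elsewhere, where

$$v_0^2=8\log\big(1+B/(\gamma|A|)\big).$$

Decode with $a_0$ if $r_{n+1}>v_0/2$, and with $u$ otherwise. The wrong branch is chosen with probability at most $e^{-v_0^2/8}$, which costs at most $Be^{-v_0^2/8}\le\gamma|A|$ in total. Since $f$ is optimal, (S1) gives

$$|A|\,(U^*(x_0)-\gamma)\le|A|\,(\gamma+\gamma v_0^2)+\gamma|A|.$$

It follows that, for every $x_0$,

$$\gamma|f(x_0)|^2\le U^*(x_0)\le\gamma(3+v_0^2)\le C_D\gamma\Lambda.\tag{S4}$$

Stationarity of $J$ and (4) give $Gg=\gamma g$ for all $g\in F$. For squared error, this is the encoder condition of [6] written as an eigenvalue equation. Combining it with (5) and (S4), we find a number $T\ge1$ such that

$$\|g\|_\infty\le T\|g\|_2\quad(g\in F),\qquad\log(2T)\le C_D\Lambda.\tag{S5}$$

### B. Reassignment of response patterns

Define the cost of giving input $x$ the response of input $y$ by

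$$\Delta(x,y)=U(x,f(y))-U(x,f(x))\ge0.$$

**Lemma 2.** *Let $\Pi$ be a probability measure on $\mathbb T\times\mathbb T$ with marginals $dx$ and $(1+k(y))dy$, where $|k|\le1$. For every $g\in F$ with $\|g\|_2=1$,*

$$\gamma\langle k,g\rangle^2\le12\kappa^2\int\big[\Delta(x,y)+L|x-y|^2\big]d\Pi.\tag{S6}$$

**Proof.** Put $X=\int\Delta\,d\Pi$ and $Y=L\int|x-y|^2d\Pi$. Define a reweighted likelihood and decoder by

$$\tilde p=\int w\,(1+k)\,\mathcal L_{f(y)}dy,\qquad\tilde p\,a=\int ws\,(1+k)\,\mathcal L_{f(y)}dy,$$

with $a=u$ where $\tilde p=0$. Then $\tilde p\le2p$ and $\tilde p\,(a-u)=p\,d_k$. Consequently, with integrals taken against $dm\,dQ$,

$$\Gamma:=\iint\tilde p\,b(a,u)\ge\frac c\kappa\iint\tilde p\,|a-u|^2\ge\frac c{2\kappa}\iint p\,|d_k|^2\ge\frac{\langle k,Gk\rangle}{2\kappa}.\tag{S7}$$

Let $\mathbb E$ average over $(x,y)\sim\Pi$, $\omega\sim m$ and $r=f(y)+\xi$. The function $\beta(s)=b(s,u)-b(s,a)$ is affine in $s$, so

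$$\mathbb E[w(y)\beta(s(y))]=\Gamma.$$

On the other hand, (S3) and the optimality of $f$ give $\int U_a(x,f(y))d\Pi\ge\int U(x,f(x))dx$. Hence

$$\mathbb E[w(x)\beta(s(x))]=\int(U-U_a)(x,f(y))\,d\Pi\le X.$$

We now compare these two expectations. On $\mathcal K$, the Hessian bound on $\phi$ gives

$$|\beta|\le c,\qquad|\beta|\le2c|a-u|,\qquad|\nabla\beta|\le2c|a-u|.$$

Write $w(x)-w(y)=2\sqrt{w(y)}\,\delta+\delta^2$, where $\delta=\sqrt{w(x)}-\sqrt{w(y)}$. The three bounds yield

$$|w(x)\beta(s(x))-w(y)\beta(s(y))|\le2c\sqrt{w(y)}\,|a-u|\,e(x,y)+c\,e(x,y)^2.$$

Condition (B) gives $c\,\mathbb Ee^2\le Y$, and (S7) gives $c\,\mathbb E[w(y)|a-u|^2]\le\kappa\Gamma$. By Cauchy–Schwarz,

$$\Gamma\le X+2\sqrt{\kappa\Gamma Y}+Y\le X+\tfrac12\Gamma+(2\kappa+1)Y.$$

Thus $\Gamma\le6\kappa(X+Y)$. Finally, $G$ is positive semidefinite and $Gg=\gamma g$, so $\gamma\langle k,g\rangle^2\le\langle k,Gk\rangle$. Together with (S7), this proves (S6). ∎

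### C. Bounded variation

Take $g\in F$ with $\|g\|_2=1$, and let $A=\{x:g(x+h)>g(x)\}$. Set $y=x+h$ on $A$ and $y=x$ elsewhere. Then $k=\mathbf 1_{A+h}-\mathbf 1_A$. Since $g(\cdot+h)-g$ has mean zero,

$$\langle k,g\rangle=\tfrac12\|g(\cdot+h)-g\|_1.$$

Using $\Delta\ge0$ and a change of variables, we have

$$\begin{aligned}\int\Delta\,d\Pi&\le\int[\Delta(x,x+h)+\Delta(x,x-h)]dx\\&=\int[U(y-h,f(y))+U(y+h,f(y))-2U(y,f(y))]dy\le L|h|^2.\end{aligned}$$

The integral in (S6) is therefore at most $2L|h|^2$. Since $2\sqrt{24}<10$, this proves (10).

### D. The dimension bound for general $D$

We first partition the inputs into cells within which reassignment is cheap, using Minty's parametrization of a monotone map [14]. Represent $\mathbb T$ by $[0,2\pi)^D$ and put

$$z(x)=2x-L^{-1}(\nabla_1U)(x,f(x))\in[-\pi,5\pi]^D,$$

where $\nabla_1$ differentiates the first argument. Apply Taylor's inequality to $U(\cdot,f(y))$ at $y$ and to $U(\cdot,f(x))$ at $x$, and add the results. This gives

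$$\Delta(x,y)+\Delta(y,x)+L|x-y|^2\le L\,(z(x)-z(y))\cdot(x-y).\tag{S8}$$

Here $|x-y|$ is the Euclidean distance, which dominates the distance on the torus. In particular, $|x-y|\le|z(x)-z(y)|$.

For a number $h>0$, divide $[-\pi,5\pi]^D$ into $M=\lceil6\pi\sqrt D/h\rceil^D$ cubes of diameter at most $h$. Call their preimages under $z$ *cells*. For $x,y$ in one cell, (S8) gives

$$\Delta(x,y)+L|x-y|^2\le Lh^2.$$

Suppose that $n>M$. Then some $g\in F$ with $\|g\|_2=1$ has integral zero on every cell. For $t>0$, let $\mu(t)$ be the measure of $\{|g|>t\}$, and put

$$\chi=\tfrac12\,\mathrm{sgn}(g)\,\mathbf 1_{\{|g|>t\}}.$$

Let $k$ be $\chi$ minus its average on each cell, ignoring null cells. Then

$$|k|\le1,\qquad\|k\|_1\le\mu(t),\qquad\langle k,g\rangle=\langle\chi,g\rangle\ge t\mu(t)/2.$$

Construct $\Pi$ by leaving the mass $(1-k_-)dx$ in place and coupling $k_-dx$ to $k_+dy$ within each cell. The mass moved is at most $\mu(t)/2$. Lemma 2 therefore gives

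$$t^2\mu(t)\le24\kappa^2Lh^2/\gamma.$$

By (S5), $\mu(t)=0$ for $t\ge T$. Using $\mu\le1$ for $t\le\frac12$, we find

$$1=\int_0^T2t\,\mu(t)\,dt\le\frac14+\frac{48\kappa^2Lh^2}{\gamma}\log(2T).$$

This is false for $h^2=\gamma/(96\kappa^2L\log(2T))$. Hence $n\le M$ for this $h$, and (S5) gives (8).

### E. Removal of the logarithm for $D=1$

When $D=1$, (S8) shows that $z$ is increasing. The cells are then intervals $A_j$ of length at most $h$. Suppose again that $n>\lceil6\pi/h\rceil$, and choose $g$ as above.

Let $\Psi$ be the antiderivative of $g$, with respect to ordinary length, that vanishes at $0$. It vanishes at all cell endpoints. Put $\Psi_j=\sup_{A_j}|\Psi|$. Cauchy–Schwarz on each cell gives $\sum_j\Psi_j^2\le2\pi h$.

Take $\epsilon=1/(2T)$ and $k=\epsilon g$. The increasing map $x=y+\epsilon\Psi(y)$ preserves each cell and carries $(1+k)dy$ to $dx$. Let $\Pi$ be the resulting coupling. On $A_j$ it has $|x-y|\le\epsilon\Psi_j$.

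Extend the restriction of $z$ to $A_j$ by its infimum on the left and its supremum on the right, and call the extension $z_j$. This monotone function increases by at most $h$, and

$$|z(x)-z(y)|\le z_j(x+\epsilon\Psi_j)-z_j(x-\epsilon\Psi_j).$$

The ordinary integral of the right side over the line is at most $2\epsilon\Psi_jh$. By (S8),

$$\int\big[\Delta+L|x-y|^2\big]d\Pi\le\frac L{2\pi}\sum_j2\epsilon^2\Psi_j^2h\le2L\epsilon^2h^2.$$

Since $\langle k,g\rangle=\epsilon$, Lemma 2 gives $\gamma\le24\kappa^2Lh^2$. This is false for $h^2=\gamma/(25\kappa^2L)$, which proves (9) and completes the proof of Theorem 2. ∎

## V. Derivation of the lower bounds on dimension

### A. Construction of the discrimination task

Put $c=192\gamma$ and $K=\lfloor c^{-1/2}\rfloor$, and assume $K\ge2$. Divide $\mathbb T$ into $M=K^D$ equal cubes.

Fix smooth functions $\rho\ge0$ and $0\le\chi\le1$, supported inside the unit cube, with $\int\rho^2=1$ and with $\chi=1$ on the support of $\rho$. Let $\rho_i$ and $\chi_i$ be their rescaled copies on the $i$th cube. Then $\psi_i=M\rho_i^2$ is a probability density on $\mathbb T$.

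The context is a uniformly chosen ordered pair $\omega=(i,j)$ with $i\ne j$. Set

$$w=\tfrac12(\psi_i+\psi_j),\qquad s=\chi_i,\qquad\mathcal K=[0,1],\qquad\phi(u)=cu^2.$$

The decoder thus estimates, under squared loss, whether the input came from category $i$ rather than category $j$.

We have $\kappa=1$ and $W=O(M)$. The contexts involving a given cube have probability $2/M$. Each derivative contributes a factor $O(K)$, and $cK^2\le1$. Since $\sqrt w=\sqrt{M/2}\,(\rho_i+\rho_j)$, conditions (A) and (B) hold with $L\le C_D$. Also $B=cW^2\le C_D\gamma^{-D}$.

For a code $f$, put $p_i=\int\psi_i\mathcal L_{f(x)}dx$. Equation (2) gives

$$\frac{V_\infty-J(f)}c=R(f)+\frac{E(f)}{192},\qquad R(f)=\frac1{2M(M-1)}\sum_{i\ne j}\int\frac{p_ip_j}{p_i+p_j}\,dQ.\tag{S9}$$

### B. Energy of an optimal code

Let $f$ be optimal, with values in $\mathbb R^n$, where $n=\dim f$. The loss is at most $c\int w\,dm\le c\|\rho\|_\infty^2$. By (S2),

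$$|f|^2\le P:=192\|\rho\|_\infty^2.$$

For comparison, give each cube its own neuron with amplitude $\sqrt{12}$, and decode by comparing $r_i$ with $r_j$. The error probability is at most $e^{-3}<\frac1{16}$, and the energy term in (S9) equals $\frac1{16}$. The optimal code therefore has $R(f)\le\frac18$.

Pinsker's inequality gives $\int|\mathcal L_v-1|\,dQ\le|v|$. Writing $\mathrm{avg}$ for the average over indices, we obtain

$$\frac18\le\frac14-R(f)=\mathop{\mathrm{avg}}_{i\ne j}\int\frac{(p_i-p_j)^2}{8(p_i+p_j)}dQ\le\frac14\mathop{\mathrm{avg}}_i\int|p_i-1|\,dQ\le\frac14\mathop{\mathrm{avg}}_i\int\psi_i|f|\,dx.$$

By Jensen's inequality,

$$\mathop{\mathrm{avg}}_i\int\psi_i|f|^2dx\ge\frac14.\tag{S10}$$

### C. Proof of Theorem 3(a)

Define $\Phi_i(t,r)=p_i(r)e^{-tp_i(r)}$ for $t>0$, and let $\bar\Phi_i(t)=\int\Phi_i\,dQ$. In $L^2(dt\,dQ)$,

$$\langle\Phi_i,\Phi_j\rangle=\int\frac{p_ip_j}{p_i+p_j}\,dQ,\qquad\|\Phi_i\|^2=\tfrac12.$$

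Move the responses of each cube into a separate copy of $\mathbb R^n$. This preserves the energy and the law of each $p_i$ under $Q$, and it makes the $p_i$ independent. For $i\ne j$, the inner product above becomes $\langle\bar\Phi_i,\bar\Phi_j\rangle$. Optimality of $f$ and (S9) imply

$$\sum_{i\ne j}\langle\Phi_i-\bar\Phi_i,\Phi_j-\bar\Phi_j\rangle\le0.$$

Hence $Z=\mathrm{avg}_i(\Phi_i-\bar\Phi_i)$ satisfies

$$\|Z\|^2\le\frac1{2M}.\tag{S11}$$

We next show that a small dimension forces these functions to be correlated, in the spirit of Welch's bound [15]. Let $\nabla_r^2$ denote the Laplacian in $r$. The bound $|f|^2\le P$ gives

$$0\le\nabla_r^2p_i\le Pp_i,\qquad|\nabla_rp_i|^2\le Pp_i^2,\qquad\int p_i^2\,dQ\le e^P.$$

For $y\ge0$, the function $ye^{-ty}$ has first derivative at least $1-2ty$ and second derivative at least $-2t$. Thus

$$\nabla_r^2\Phi_i\ge\nabla_r^2p_i-4tPp_i^2.$$

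Also $\int\nabla_r^2p_i\,dQ=\int\psi_i|f|^2dx$. Gaussian integration by parts and (S10) now give

$$\int(|r|^2-n)\,Z(t,r)\,dQ=\mathop{\mathrm{avg}}_i\int\nabla_r^2\Phi_i\,dQ\ge\frac14-4tPe^P\ge\frac18$$

for $t\le t_0:=1/(32Pe^P)$.

Since $\int(|r|^2-n)^2dQ=2n$, Cauchy–Schwarz yields $\|Z\|^2\ge t_0/(128n)$. Comparison with (S11) gives

$$n\ge\frac{t_0M}{64}\ge c_D\,\gamma^{-D/2}.\qquad∎$$

### D. Proof of Theorem 3(b)

For Fisher information, $R:=V_\infty-V(f)$ is the minimum mean-square error in estimating $\Sigma=-\nabla\log q(\eta)$ from $(\theta,r)$. Let $f$ be optimal, with dimension $n$ and energy $E$. Integrating (S4) gives, for small $\gamma$,

$$R+\gamma E\le C_q\,\gamma\log(1/\gamma).\tag{S12}$$

The vector $\Sigma$ is independent of $\theta$ and has independent coordinates. Each coordinate is a nonconstant analytic function of a circular variable with bounded density. Its density thus has bounded support and only finitely many integrable power singularities. The differential entropy $h(\Sigma)$ is therefore finite.

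The Gaussian maximum-entropy bound, data processing and the capacity of the Gaussian channel [16] give

$$h(\Sigma)-\frac D2\log\frac{2\pi eR}D\le I(\Sigma;r\,|\,\theta)\le I(x;r)\le\frac n2\log\Big(1+\frac En\Big)\le\frac12\sqrt{nE},$$

where the last two expressions are zero if $n=0$. By (S12), the left side is at least $(D/2-o(1))\log(1/\gamma)$, while $E\le C_q\log(1/\gamma)$. Hence $n\ge c_q\log(1/\gamma)$ for all sufficiently small $\gamma$. ∎
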